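# Designing the Neurons of Spiking Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long a spike pattern can a network of $N$ pulse-coupled neurons exhibit if we may design its neurons as well as its couplings and delays? We study this question for random patterns in the model of Memmesheimer and Timme, with arbitrary rise functions and without self-couplings. First, we consider patterns of $T$ volleys, in each of which every neuron fires once with independent jitter. A generic all-to-all excitatory network, fixed in advance, exhibits such a pattern exactly and stably for $T\le 2^{(1-\delta)N}$ if only its neurons are designed. No design succeeds for $T\ge CN^52^N$. Second, if each spike is omitted with a fixed probability $p>0$, the attainable length drops to at most a polynomial in $N$. Third, for Poisson patterns with $T\ge CN\ln N$ spikes per neuron, no design reproduces the inter-spike intervals appreciably better than chance. For approximate reproduction of individual intervals this order is sharp, and non-leaky integrate-and-fire neurons with designed delays attain it. All statements hold with probability tending to one.

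## 1 What can be gained by designing the units?

Memmesheimer and Timme [1] characterized all coupling strengths for which a network of given neurons exhibits a predefined periodic spike pattern. Each spike imposes one equation on the at most $N$ couplings onto the neuron that sends it. They proved that, under weak conditions, patterns with one spike per neuron are realizable, and they showed that some longer patterns are not. They also remarked that solutions might reappear if neural parameters and delays are varied too.

Counting equations cannot tell how far this leads. A neuron of their model is specified by a rise function, which may be any continuous increasing function. Each unit thus has infinitely many parameters.

Work on capacity has mostly kept the neuron model fixed. Capacities about proportional to the number of synapses were found analytically and numerically for integrate-and-fire neurons [2], and numerically for recurrent spike response networks [3]. A related scaling was proved in discrete time [4]. For a fixed pulse shape, programmable delays give a Vapnik–Chervonenkis dimension of order $N\ln N$ [5]. Free phase response curves have been fitted to spike data [6], and in static networks a specially built activation function can give unbounded capacity [7]. We know of no earlier capacity bound that holds for all rise functions, and of no construction that stores exponentially long random patterns in this model.

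Here we obtain both. The answer depends strongly on the statistics of the pattern:

| Random pattern of period $T$ | Attainable | Excluded for all designs without self-coupling |
|---|---|---|
| Complete volleys | $T\le2^{(1-\delta)N}$, exactly and stably | $T\ge CN^52^N$ |
| Volleys with omission probability $p>0$ | not studied | $T\ge CN^{a(p)}$ |
| Poisson | $N\le T\le cN\ln N$, approximately and interval by interval | $T\ge CN\ln N$ |

The last column excludes even the approximate reproduction of appreciably more intervals than chance allows.

The impossibility proofs adapt the rounding of monotone branching programs due to Meka and Zuckerman [8, Lemma 2.7]. Their argument uses independent input symbols and separate states for each step. We need one grid for all times, which gives the sharp Poisson order, and we need to treat inputs whose past and future are dependent.

Section 2 introduces the model. Section 3 constructs exponentially long stable patterns. Section 4 derives the limits for all rise functions, and Section 5 shows that the Poisson limit is attained. Section 6 concludes.

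## 2 Model networks and random patterns

### 2.1 Phase model

Neuron $l$ has a phase $\phi_l$ that increases at unit speed. On reaching a threshold $\Theta_l>0$, the neuron sends a spike and its phase is reset to zero. A spike of neuron $m$ reaches $l$ after a delay $\tau_{lm}\ge0$ and induces the jump

$$\phi_l\mapsto H_{\varepsilon_{lm}}(\phi_l),\qquad H_\varepsilon(\phi)=U_l^{-1}\big(U_l(\phi)+\varepsilon\big).$$

A jump to or above threshold causes a spike at once. As in [1], simultaneous inputs are summed, and a neuron that reaches threshold at a reception time fires before it processes the input. A network is *admissible* for a pattern if it exhibits the pattern as an invariant solution.

The rise function $U_l$ is any increasing homeomorphism of $\mathbb R$ with $U_l(0)=0$. Rise functions with a restricted domain or range are covered as well: the finitely many trajectory pieces considered below visit a compact set of phases, outside which $U_l$ can be redefined.

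We assume $\varepsilon_{ll}=0$, so each neuron has $n=N-1$ inputs. Some such restriction is necessary, because a strong self-connection whose delay equals the period replays any pattern.

### 2.2 Random patterns

The period $T$ is an integer, and different neurons have independent spike trains. We consider two ensembles.

* **Poisson patterns.** Each train is a Poisson process of rate one on $\mathbb R/T\mathbb Z$.
* **Volley patterns with omission probability $p\in[0,1)$.** In each cycle $j\in\mathbb Z/T\mathbb Z$, neuron $m$ fires with probability $1-p$ at time $j+u_{m,j}$, where $u_{m,j}$ is uniform on $[0,1/4]$. All choices are independent. For $p=0$ we speak of *complete volleys*.

In both ensembles the time slots $[j,j+1)$ are independent and identically distributed. "With high probability" means with probability tending to one as $N\to\infty$.

### 2.3 Accuracy of a design

A *design* of neuron $l$ consists of its rise function, its threshold, and its $n$ incoming couplings and delays. It may depend on the entire pattern.

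Let $s$ be a predefined spike time of $l$, and let $L_s$ be the time to its next predefined spike. Start the neuron at time $s$ with phase zero and feed it the predefined spikes of the other neurons that arrive after $s$. Let $F_s$ be the time it takes to fire. The interval is *matched with tolerance* $\sigma\ge0$ if $|F_s-L_s|\le\sigma$. The *accuracy* of the design is the fraction of matched intervals in one period.

In an admissible network $F_s=L_s$, unless an input arrives exactly at $s$. Almost surely, no delay aligns an input train with two spikes of $l$ in one period. Hence an admissible design matches all but at most $n$ intervals with tolerance zero.

Given $s$, the length $L_s$ has density at most $\Lambda$, where $\Lambda=1$ for Poisson patterns and $\Lambda=4$ for volleys. A design chosen without looking at the pattern thus matches an interval with probability at most $2\Lambda\sigma$. We call this the *chance level*.

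## 3 Neuron design: exponentially long patterns in a given network

For a set $S$ of inputs to neuron $l$, write $\varepsilon_l(S)=\sum_{m\in S}\varepsilon_{lm}$.

**Theorem 1.** *Let all delays equal $1/2$. Fix couplings $\varepsilon_{lm}>0$, $m\ne l$, such that for each $l$ the $2^n$ sums $\varepsilon_l(S)$ are distinct. Let $\delta\in(0,1)$ be fixed and $T\le2^{(1-\delta)N}$. With high probability, for a pattern of $T$ complete volleys there are thresholds and $C^\infty$ rise functions that make this network admissible, with only subthreshold inputs. The pattern is then locally asymptotically stable up to a shift of time.*

Almost all positive couplings satisfy the hypothesis. The idea is that the membrane potential records which inputs have arrived in the current cycle. The rise function can then be used as a table with $2^n$ entries.

### 3.1 Every cycle has a private set

Between its spikes in cycles $j$ and $j+1$, neuron $l$ receives exactly one spike from each other neuron $m$, at time $j+\tfrac12+u_{m,j}$. The sets of inputs that have arrived form a chain

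$$\emptyset=S_{j,0}\subset S_{j,1}\subset\dots\subset S_{j,n}.$$

For fixed $l$, the $T$ chains are independent and uniformly distributed. A set $S_{j,k}$ with $0<k<n$ is *private* if it belongs to no other chain of this neuron.

**Lemma 2.** *If $T\le2^{(1-\delta)N}$, then with high probability every chain of every neuron contains a private set.*

Choose $\alpha\in(0,1/2)$ such that, for large $N$, $\binom nk\ge2^{(1-\delta/2)N}$ whenever $|k-n/2|\le\alpha n$. Call these levels $k$ central. There are at least $\alpha n$ of them.

Fix one chain and put $r=\lceil4/\delta\rceil$. Another chain shares a central set with it with probability at most $n2^{-(1-\delta/2)N}$. The probability that $r$ or more other chains do so is therefore at most

$$\big(Tn2^{-(1-\delta/2)N}\big)^r\le n^r4^{-N}.$$

If fewer than $r$ chains do so and no central set is private, some chain agrees with the fixed one on at least $b=\lceil\alpha n/r\rceil$ central levels. Agreement on $b$ specified levels has probability $g_0!\cdots g_b!/n!$, where the gaps $g_i\ge1$ sum to $n$. This is at most $(n-b)!/n!$. Summing over the choices of levels gives at most $1/b!$ for each other chain.

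The total failure probability is thus at most $NT\,(n^r4^{-N}+T/b!)$. It tends to zero because $b$ is proportional to $N$. ∎

### 3.2 Explicit rise functions

Fix $l$ and drop it from the notation. Let $L_j\le5/4$ be the length of its $j$th interval. Choose a private set $P_j$ in chain $j$, and let $\Delta_j>0$ be the time for which the set of arrived inputs equals $P_j$.

Choose $\kappa>0$ so small that the *bands* $[\varepsilon(S),\varepsilon(S)+4\kappa]$ are disjoint. Between inputs, let the membrane potential obey $\dot V=w(V)$, where

$$w(V)=\begin{cases}\dfrac{4\kappa-\kappa(L_j-\Delta_j)}{\Delta_j}&\text{in the band of }P_j,\\[2mm] \kappa&\text{outside these $T$ bands.}\end{cases}\tag{1}$$

This speed is positive and defines a piecewise linear rise function $U_0$ by $U_0^{-1}(V)=\int_0^V dv/w(v)$. Set the potential threshold to $\varepsilon(\text{all inputs})+4\kappa$.

During interval $j$ write $V=\varepsilon(S)+y$, where $S$ is the set of arrived inputs. Receptions leave $y$ unchanged. As long as $y\le4\kappa$, the potential lies in the band of $S$. Chain $j$ contains no $P_{j'}$ with $j'\ne j$. So $y$ grows at speed $\kappa$ for a total time $L_j-\Delta_j$, and at the special speed in (1) for a time $\Delta_j$. It therefore increases from $0$ and reaches $4\kappa$ exactly at the end of the interval.

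All couplings are positive, so this is the first time the threshold is reached. Applying the construction to every neuron makes the network admissible.

### 3.3 A note on stability

The orbit depends on the rise function only through its values just before and just after the jumps. Its slopes there are still free.

Almost surely, no potential occurs both before a jump and after a jump. Indeed, at the reception from $m$ in cycle $j$,

$$y=\kappa\big(\tfrac12+u_{m,j}-u_{l,j}\big)<2\kappa\qquad\text{or}\qquad y=4\kappa-\kappa\big(\tfrac12+u_{l,j+1}-u_{m,j}\big)>2\kappa,$$

according to whether the reception precedes or follows the stay in $P_j$. Different receptions thus almost surely have different values of $y$. The two potentials belonging to one reception lie in different bands.

We can therefore replace $U_0$ by an increasing $C^\infty$ diffeomorphism $U$ with the following properties. It agrees with $U_0$ at $0$, at $\Theta$, and at all these finitely many phases. Its slope is $1$ at the phases before jumps and $2$ at the phases after jumps. The orbit is unchanged, and every jump now has derivative $H'=1/2$.

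We conclude with an averaging argument of the kind used in [9]. Let $x_j\in\mathbb R^N$ collect the deviations of the spike times in cycle $j$. No two events at a neuron coincide, so $x_{j+1}=\Phi_j(x_j)$ with $\Phi_j$ smooth near zero. After one cycle, every small perturbation of the phases and of the spikes in transit is described in this way.

To first order, a neuron that lags by $z$ and receives a spike that is late by $x$ afterwards lags by $(z+x)/2$. Hence all entries of $D\Phi_j(0)$ are at least $2^{-n}$. The maps $\Phi_j$ commute with common time shifts, so the rows of their Jacobians sum to one.

For small $x_j$, the mean value theorem now shows that each entry of $x_{j+1}$ is a convex combination of the entries of $x_j$, with all weights at least $2^{-N}$. The intervals $[\min x_j,\max x_j]$ are thus nested and shrink geometrically. This proves Theorem 1. ∎

**Remark.** For exponentially long patterns these rise functions have exponentially fine structure. We claim no lower bound on the size of the basin of attraction.

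## 4 Limits that hold for all rise functions

For $0<p<1$ put

$$q=2+\frac{\ln(1+4p)}{\ln(e/p)},\qquad a(p)=7+\frac{8}{q-2}.$$

**Theorem 3.** *Fix $\delta>0$, $\sigma\ge0$ and a neuron $l$. There is a constant $C$, depending only on $\delta$ and $p$, for which the following holds. With high probability, every design of neuron $l$ has accuracy at most $2\Lambda\sigma+\delta$ in each of these cases:*

1. *Poisson patterns with $T\ge CN\ln N$;*
2. *complete volleys with $T\ge CN^52^N$;*
3. *volleys with fixed omission probability $p>0$ and $T\ge CN^{a(p)}$.*

Taking $\sigma=0$ and $\delta=1/2$, Section 2.3 gives the following consequence.

**Corollary 4.** *In these three cases, with high probability no network without self-couplings is admissible, whatever its rise functions, thresholds, couplings and delays.*

We first enclose an arbitrary neuron between two neurons with finitely many parameters. We then count what such neurons can do.

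### 4.1 Rounding the phase

Fix a design independently of the pattern, an integer time horizon $h\ge1$, and $T>2h+3$. Write $H_i$ for the jump caused by input $i$.

For a sequence $\omega$ of inputs at positive times, let $f(\phi,\omega)\in[0,1]$ be the time to firing from phase $\phi$, truncated at $h$ and divided by $h$. Set $f=0$ for $\phi\ge\Theta$ and $f(-\infty,\omega)=1$. Since jumps preserve the order of phases, $f$ is nonincreasing in $\phi$.

The function $f(\cdot,\omega)$ is continuous at a given $\phi\in[-\infty,\infty)$ unless the trajectory from $\phi$ drifts to threshold exactly at a reception. This exception has probability zero, because in our ensembles the reception times have a joint density given their number and labels. Averages of $f$ over $\omega$ are therefore continuous in $\phi$.

A *grid* is a finite subset of $(-\infty,\Theta]$ containing $0$ and $\Theta$. It divides $[-\infty,\Theta)$ into *cells* $I=[\phi',\phi'')$. We define two rounded neurons. At every reception, both just before and just after the jump, they replace a phase in $I$ by an endpoint of $I$. The *upper* neuron always takes $\phi''$, and the *lower* neuron always takes $\phi'$.

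Rounding to $\Theta$ before a jump does not trigger a spike, whereas rounding to $\Theta$ after a jump does. The phase $-\infty$ is absorbing.

Start both neurons at time $s$ with phase zero, and let $F_s^\uparrow$ and $F_s^\downarrow$ be their firing times truncated at $h$. Order preservation gives

$$F_s^\uparrow\le\min(F_s,h)\le F_s^\downarrow.\tag{2}$$

**Lemma 5.** *Let $\eta>0$. Every design has a grid with $\mathbb E(F_s^\downarrow-F_s^\uparrow)\le\eta$ for all $s$. In the three cases of Theorem 3 its size is, respectively,*

$$W=O(N),\qquad W=O(N^42^N),\qquad W=O(N^{a(p)-1}).$$

*The constants depend only on $h$, $\eta$ and $p$.*

For a cell $I=[\phi',\phi'')$ put

$$D_I(\omega)=f(\phi',\omega)-f(\phi'',\omega),\qquad D_I^i(\omega)=f(H_i\phi',\omega)-f(H_i\phi'',\omega).$$

Each of these families is nonnegative, and its sum over all cells is at most one.

Introduce the roundings one at a time, in temporal order. Consider a reception from $i$ at time $t$, and let $\omega_t$ be the subsequent input, with times measured from $t$. Rounding before the jump changes the truncated firing time by at most $hD^i_I(\omega_t)$. Rounding after the jump changes it by at most $hD_I(\omega_t)$. In each case the cell $I$ is determined by the input up to time $t$; if the neuron has already fired, choose $I$ arbitrarily.

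The expected number of receptions in $(s,s+h]$ is at most $nh$. It therefore suffices to show that, conditional on a reception at $t$, each of the two random terms $D$ has mean at most

$$\gamma=\frac{\eta}{4nh^2}.\tag{3}$$

We will repeatedly use one fact. A continuous monotone function with values in $[0,1]$ varies by at most $\beta$ on every cell once $1/\beta$ suitable points are included in the grid.

### 4.2 How much does the past reveal about the future?

**Poisson patterns.** Given a reception at $t$, the earlier input, the label $i$ and the future $\omega_t$ are independent. The label is uniform, and the law of $\omega_t$ does not depend on $t$.

Choose the grid so that $\mathbb Ef(\phi,\omega)$ and $n^{-1}\sum_i\mathbb Ef(H_i\phi,\omega)$ vary by at most $\gamma$ on each cell. The cell before the jump is independent of $(i,\omega_t)$, and the cell after the jump is independent of $\omega_t$. Both means are thus at most $\gamma$, with $W=O(1/\gamma)=O(N)$.

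**Volleys: reference laws.** Each delayed input spike falls into a window of length $1/4$. Condition on a reception from $i$ at $t$. This fixes one spike and leaves the distribution of all others unchanged.

Let $\mu_{i,t}$ be the conditional law of $\omega_t$ on $(0,h]$. It has period one in $t$. Shifting a window by $x$ changes the law of its spike by at most $4|x|$ in total variation. So, for $t$ and $t'$ in the same window of $i$,

$$d_{\rm TV}(\mu_{i,t},\mu_{i,t'})\le4n(h+2)|t-t'|.$$

For $\beta\in(0,1)$ we can therefore choose $O(n^2/\beta)$ *reference laws* such that every $\mu_{i,t}$ is within $\beta$ of one with the same label $i$. The following arguments apply both to $D_I$ and to $D_I^i$. We write $D_I$ for either and $\hat I$ for the random cell.

**Complete volleys.** Let $B(\omega)$ be the set of inputs with a spike in $(0,1/4]$. Given $B(\omega_t)$, the past and the future are independent, as we check for each input separately. If $t$ lies in a window of an input other than $i$, then $B$ tells on which side of $t$ the spike of that window falls. No other window contributes to both sides. In all remaining cases the two sides are already independent, and $B$ depends only on the future.

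For each reference law $\mu$ and each of the at most $2^n$ possible values of $B$, choose grid points so that the conditional means of $f(\phi,\omega)$ and $f(H_i\phi,\omega)$ vary by at most $\beta$ on every cell.

For each value $b$, let $I(b)$ maximize $\mathbb E_{\mu_{i,t}}[D_I\mid B=b]$. Conditional independence, followed by passage to the nearby reference law, gives

$$\mathbb ED_{\hat I}\le\mathbb E_{\mu_{i,t}}D_{I(B)}\le\beta+\mathbb E_\mu D_{I(B)}\le2\beta.$$

With $\beta=\gamma/2$ we obtain $W=O(2^nn^2/\beta^2)=O(N^42^N)$.

**Volleys with omissions.** An input that has not yet fired may now never fire in this cycle. We exploit this through a hypercontractive inequality, in the spirit of Ahlswede and Gács [10].

Let $X$ and $Y$ be the input before and after $t$, and let $1/q+1/q'=1$. We claim that, for nonnegative $g_1$ and $g_2$,

$$\mathbb E\,g_1(X)g_2(Y)\le\|g_1\|_{q'}\|g_2\|_2.\tag{4}$$

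If (4) holds for each input separately, it holds for all of them jointly: apply it to one independent input at a time. It is trivial when the past and future of an input are independent.

In the remaining case $t$ lies in a window of an input other than $i$. Let $A_-$ and $A_+$ indicate that the spike of this window falls before or after $t$. These events are disjoint, and their probabilities $x,y>0$ satisfy $x+y=1-p$. Given $(A_-,A_+)$, the past and future are independent, with laws depending only on $A_-$ and $A_+$ respectively. Conditional expectation contracts norms, so it suffices to treat functions of these two indicators.

Let $g(A_+)\ge0$ have mean one, and put $k=\mathbb E[g\mid A_-]$. Then $0\le k\le1/p$, and

$$\operatorname{Var}k=\frac{xy}{p+xy}\operatorname{Var}g\le\frac{\operatorname{Var}g}{1+4p}.$$

By the choice of $q$, we have $(q-1)p^{2-q}\le(e/p)^{q-2}=1+4p$. Taylor's formula for $z^q$ at $z=1$ yields

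$$\mathbb Ek^q\le1+\frac q2(q-1)p^{2-q}\operatorname{Var}k\le1+\frac q2\operatorname{Var}g\le\|g\|_2^q.$$

Hölder's inequality now gives (4).

Choose the grid so that, under each reference law, the means of $f(\phi,\omega)$ and $f(H_i\phi,\omega)$ vary by at most $\beta$ on every cell. Then $\mathbb ED_I\le2\beta$ for each fixed cell, and $\sum_I\mathbb ED_I\le1$. By (4), the bound $D_I\le1$ and Hölder's inequality,

$$\mathbb ED_{\hat I}\le\sum_I\mathbb P(\hat I=I)^{1/q'}(\mathbb ED_I)^{1/2}\le\Big(\sum_I(\mathbb ED_I)^{q/2}\Big)^{1/q}\le(2\beta)^{(q-2)/(2q)}.$$

Setting the right side equal to $\gamma$ gives $W=O(n^2/\beta^2)=O(N^{6+8/(q-2)})$. This completes the proof of Lemma 5. ∎

### 4.3 Counting rounded neurons

We use the following form of the Vapnik–Chervonenkis–Pollard inequality [11, Theorem 29.1]. Consider a class of functions with values in $[0,r]$ and $m$ independent, identically distributed samples. Let $\mathcal N$ be the number of distinct value vectors of the class on the sample. The probability that some function in the class has an empirical mean differing from its expectation by more than $\eta$ is at most

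$$8\,\mathbb E\mathcal N\,\exp\!\big(-m\eta^2/(128r^2)\big).\tag{5}$$

Let $\lambda$ be the firing rate, $1$ or $1-p$, and let $\eta>0$ be small. Choose integers $h$ and $r$, depending only on $\eta$ and $p$, so that with high probability the following spikes of $l$ number at most $\eta T$ in total:

* those with $L_s>h$;
* those beyond the first $r$ in their slot.

This is possible by the law of large numbers. Adding points if necessary, we give all grids from Lemma 5 the same size $W\ge N$.

Write each delay modulo $T$ as $k_i+\theta_i$, with $k_i$ an integer and $\theta_i\in[0,1)$. Fix the $k_i$ for now. Shifting the input trains by these integers does not change the law of the pattern.

The rounded neurons then depend only on a vector $\pi\in\mathbb R^d$, $d=2n+2W$. It consists of the $\theta_i$, the couplings, the grid points $\phi_a$ and the potentials $v_a=U(\phi_a)$. No other information about $U$ is needed, since rounding after a jump amounts to comparing $v_a+\varepsilon$ with the $v_b$.

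Call a spike $s$ *covered* if

$$L_s\le h\quad\text{and}\quad F_s^\uparrow-\sigma\le L_s\le F_s^\downarrow+\sigma.$$

By (2), every matched interval with $L_s\le h$ starts with a covered spike. Let $g_\pi(j)$ be the number of covered spikes in slot $j$, capped at $r$.

The inputs are independent of the train of $l$. So, whenever $\pi$ comes from a design and its grid, Lemma 5 and the density bound on $L_s$ give

$$\mathbb Eg_\pi(j)\le\lambda\Lambda(2\sigma+\eta).\tag{6}$$

It remains to show that the empirical means are close to these expectations for all $\pi$ simultaneously.

The quantity $g_\pi(j)$ depends only on the slots $j-1,\dots,j+h$. Apart from fewer than $h+2$ indices, the $j$ therefore split into $h+2$ classes, each providing $m=\lfloor T/(h+2)\rfloor$ independent samples.

To bound $\mathcal N$ for one class we count sign patterns, as in [5,12]. Recall that $Q$ affine functions on $\mathbb R^d$ have at most $(2Q+1)^d$ sign patterns, zero signs included.

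Let $M$ be the total number of spikes in the pattern. Mark all reception times in these samples, and also the times $s$, $s+h$ and $s+L_s\pm\sigma$ for the spikes $s$ to be tested with $L_s\le h$. These are at most $4M$ affine functions of $\pi$. Their order, including ties, is determined by at most $16M^2$ signs.

Given this order, all roundings and covering decisions are determined by the signs of

$$\phi_a+t'-t-\phi_b\qquad\text{and}\qquad v_a+\bar\varepsilon(t)-v_b.$$

Here $t$ and $t'$ are marked times, and $\bar\varepsilon(t)$ is the total coupling received at $t$. These are at most $20M^2W^2$ further affine functions. Hence

$$\mathcal N\le\big(7(M+1)W\big)^{4d}.$$

The number $M$ is either at most $NT$ or Poisson with mean $NT$. In both cases $\mathbb E(M+1)^k\le(NT+k+1)^k$. Thus $\ln\mathbb E\mathcal N=O(W\ln T)$ for $T\ge W$.

Sum (5) over the $h+2$ classes and the $T^n$ choices of the $k_i$. The result is $\exp\big(O(W\ln T)-\Omega(T)\big)$, which tends to zero if $T\ge C'W\ln W$ with $C'$ large.

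By (6), with high probability every design then matches at most

$$T\big[\lambda\Lambda(2\sigma+\eta)+2\eta\big]+r(h+2)$$

of the $(\lambda+o(1))T$ intervals. Choosing $\eta$ small and inserting $W$ from Lemma 5 proves Theorem 3. ∎

## 5 Attaining the Poisson limit with non-leaky neurons

The logarithm in the Poisson bound cannot be removed, even for the simplest rise function.

**Theorem 6.** *For all $\sigma,\delta>0$ there is $c>0$ such that the following holds for Poisson patterns with $N\le T\le cN\ln N$. With high probability, a given neuron with $U(\phi)=\phi$ and $\Theta=1$ has couplings and delays in $[0,T)$ that give accuracy at least $1-\delta$ at tolerance $\sigma$.*

We choose the delays so that the input trains resemble Poisson processes whose rate follows a desired current. Selecting in proportion to a likelihood is an idea from source coding [13]. Constants below depend only on $\sigma$ and $\delta$, and we may assume $\delta<1$.

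### 5.1 The desired current

Choose $a\in(0,1)$ such that a unit exponential variable lies in $[a,1/a]$ with probability greater than $1-\delta/2$. Call intervals with length in this range *regular*. We may assume $\sigma\le a$.

Put $J(t)=(L-\sigma/2)^{-1}-1$ on each regular interval of length $L$, and $J=0$ elsewhere. Under this current, the phase would be at most $1-a\sigma/2$ up to time $L-\sigma$, and at least $1+a\sigma/2$ at time $L$. A regular interval is therefore matched if its accumulated input stays within $a\sigma/4$ of the integral of $J$.

Let $\bar J$ be the average of $J$ over the period, and put $J_0=J-\bar J$. Then $|J_0|\le A:=4/a$. Define

$$R(\tau)=\int_0^TJ_0(t)J_0(t+\tau)\,dt,\qquad\text{so that}\quad\int_0^TR=0.$$

We claim that $\mathbb E\int_0^TR^2=O(T^2)$. Replacing $J_0$ by $J_1=J-\mathbb EJ$ adds a constant to $R$, and so can only increase $\int R^2$. The value $J_1(t)$ has mean zero and depends only on spikes within distance $1/a$ of $t$. Hence

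$$\mathbb E\,J_1(t)J_1(t+\tau)J_1(t')J_1(t'+\tau)$$

vanishes unless $t$ is within $2/a$ of one of the other three arguments. Such triples $(t,t',\tau)$ have volume $O(T^2)$, which proves the claim.

With high probability, then, $\int R^2\le T^{2.05}$. From now on we fix such a train of the designed neuron.

### 5.2 Choosing the delays

Put $\beta^2=\ln T/(4A^2T)$. Let $P$ be the law of a unit-rate Poisson train $\xi$, and let $Q$ be the law with rate $1+\beta J_0$. Define

$$Z(\xi)=\frac{dQ}{dP}(\xi)=\prod_{t\in\xi}\big(1+\beta J_0(t)\big),\qquad\bar Z(\xi)=\frac1T\int_0^TZ(\xi+\tau)\,d\tau.$$

The exponential formula for Poisson processes gives $\mathbb E_PZ(\xi)Z(\xi+\tau)=e^{\beta^2R(\tau)}$. Since $\int R=0$ and $|\beta^2R|\le\frac14\ln T$, for large $T$ we have

$$\operatorname{Var}_P\bar Z=\frac1T\int_0^T\big(e^{\beta^2R}-1-\beta^2R\big)\le T^{1/4}\frac{\beta^4}T\int_0^TR^2\le T^{-2/3}.$$

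Let $m=\lfloor n/2\rfloor$, and treat the first $m$ inputs independently as follows. *Keep* an input with probability $\min(1,\bar Z/2)$. If it is kept, draw its delay with density $Z(\xi+\tau)/(T\bar Z)$.

By shift invariance of $P$, the delayed train on the event of being kept has density $Z\min(1/2,1/\bar Z)$ with respect to $P$. This is at most $Z/2$, and the missing mass is

$$\mathbb E_P(\bar Z/2-1)_+\le\operatorname{Var}_P\bar Z\le T^{-2/3}.$$

We fill this missing mass with *fictitious* trains. Each of the $m$ inputs is then independently *active* with probability $1/2$, in which case it carries a train of law $Q$. Every active input is either kept or fictitious, and each input is fictitious with probability at most $T^{-2/3}$.

### 5.3 Choosing the couplings

With high probability the number $m'$ of active inputs is at least $m/4$. Give the kept inputs the coupling $1/(m'\beta)$. Give another $m$ inputs delay zero and the coupling $(\bar J-1/\beta)/m$. All remaining couplings vanish.

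First include the fictitious trains, also with coupling $1/(m'\beta)$. Given $m'$, the accumulated input then has independent increments. Its mean rate is

$$(1+\beta J_0)/\beta+\bar J-1/\beta=J,$$

and its variance rate is $O(1/(m\beta^2))=O(T/(N\ln T))=O(c)$.

For small $c$, Kolmogorov's inequality bounds by $\delta/4$ the probability of a deviation above $a\sigma/8$ within a regular interval. These events are independent for different intervals.

Now remove the fictitious trains. Under $Q$, the number of spikes in a train is Poisson with mean $T$. So the expected number of fictitious spikes is at most

$$m\big(2T\cdot T^{-2/3}+\mathbb E_Q[\,|\xi|\,;\,|\xi|>2T]\big)=O(mT^{1/3}).$$

On the event $m'\ge m/4$, their total weight has expectation $O(T^{1/3}/\beta)=o(T)$. With high probability it exceeds $a\sigma/8$ in only $o(T)$ intervals.

The unmatched fraction is thus at most $\delta/2+\delta/4+o(1)$ with high probability. The auxiliary random choices serve only to show that a suitable design exists. ∎

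## 6 Conclusions

### 6.1 Summary

We have studied how far the design problem of [1] can be pushed when the units are free and self-couplings are excluded.

For complete random volleys, the largest realizable number of cycles is $2^{(1+o(1))N}$. Designing the neurons alone reaches this exponential rate with stable orbits, and designing the couplings and delays as well does not improve it. The gain rests on the fact that the inputs already received determine exactly which ones are still to come. Any fixed omission probability destroys this and leaves at most a polynomial capacity.

For Poisson patterns, the capacity for matching most intervals within a small fixed tolerance is of order $N\ln N$. In this sense no rise function outperforms the linear one by more than a constant factor.

### 6.2 Perspectives for future research

Theorem 6 concerns approximate reproduction of individual intervals and uses long delays. It does not provide an exact or stable autonomous orbit. For exact Poisson orbits we have proved only the upper bound.

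We have also not shown that the exponent $a(p)$ is sharp. Does the true exponent diverge as $p\to0$? And how much of the exponential capacity survives if the rise function must be concave, or if the orbit must tolerate noise of a prescribed size?

## References

[1] R.-M. Memmesheimer and M. Timme. Designing complex networks. *Physica D* 224:182, 2006. arXiv:q-bio/0606041.

[2] R.-M. Memmesheimer, R. Rubin, B. P. Ölveczky and H. Sompolinsky. Learning precisely timed spikes. *Neuron* 82:925, 2014.

[3] H. Aguettaz and H.-A. Loeliger. Continuous-time neural networks can stably memorize random spike trains. arXiv:2408.01166.

[4] P. Murer and H.-A. Loeliger. Online memorization of random firing sequences by a recurrent neural network. arXiv:2001.02920.

[5] W. Maass and M. Schmitt. On the complexity of learning for spiking neurons with temporal coding. *Inform. Comput.* 153:26, 1999.

[6] R. Cestnik and M. Rosenblum. Reconstructing networks of pulse-coupled oscillators from spike trains. arXiv:1704.06224.

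[7] E. D. Sontag. Feedforward nets for interpolation and classification. *J. Comput. Syst. Sci.* 45:20, 1992.

[8] R. Meka and D. Zuckerman. Pseudorandom generators for polynomial threshold functions. STOC 2010. arXiv:0910.4122.

[9] R.-M. Memmesheimer and M. Timme. Stable and unstable periodic orbits in complex networks of spiking neurons with delays. *Discrete Contin. Dyn. Syst.* 28:1555, 2010.

[10] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* 4:925, 1976.

[11] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[12] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18:131, 1995.

[13] E. C. Song, P. Cuff and H. V. Poor. The likelihood encoder for lossy compression. *IEEE Trans. Inf. Theory* 62:1836, 2016.
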